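# Sharp Sample Complexity of Branch-length Estimation by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation of the edge parameters of a two-state symmetric Markov model on a known binary tree $T$ with $n$ leaves. The mutation probabilities are of order $\delta$, for $\delta$ below a constant. Clancy, Lyu and Roch proved that the empirical log-likelihood is strongly concave and smooth on a box around the true parameter, with probability $1-\varepsilon$, given $(C/\delta)^{\operatorname{diam}(T)+8}\log(1/\varepsilon)$ samples. We show that $O(\delta^{-1}\log(n/\varepsilon))$ samples suffice on every tree, and we prove a lower bound whose leading constant matches as $\delta\to0$. When all mutation probabilities equal $p$, the threshold is $(\log n)/p$. Above the threshold, the maximizer over the whole parameter cube is unique and attains the minimax $L_\infty$ rate. Coordinate maximization converges to it geometrically from every point of a much larger box.

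## 1. Introduction

Maximum likelihood estimation (MLE) fits a model $(\mathbb P_\theta)$ to observations $x_1,\dots,x_m$ by maximizing
$$\ell(\theta)=\frac1m\sum_{j=1}^m\log\mathbb P_\theta(x_j).$$
With latent variables, $\ell$ is usually not concave. One way to justify local optimization is to find a region where $\mathbb E[\ell]$ is strongly concave, and then to show that the Hessian concentrates uniformly there. The second step is normally done by covering the region with a net, which costs at least one sample per parameter.

This cost is too high for branch-length estimation under the Cavender–Farris–Neyman (CFN) model. A tree with $n$ leaves has $2n-3$ parameters, but each sample carries information about all of them. If the internal states were visible, the likelihood would become well conditioned at about the time every edge had mutated. We show that, at low mutation rates, hiding the internal states does not change this threshold to leading order.

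### 1.1 Contribution

Our results hold for every binary tree, in the parameter regime of Clancy, Lyu and Roch [1].

- (*Empirical likelihood landscape*, Thms. 3.1 and 3.2) The sample complexity of strong concavity and smoothness is of order $\delta^{-1}\log(n/\varepsilon)$. We also identify the leading constant for small $\delta$.
- (*Statistical estimation guarantee*, Thm. 3.3) With the same number of samples, the global MLE is unique and has $L_\infty$ error $O(\sqrt{\delta\log(n/\varepsilon)/m})$. Outside a thin layer along the boundary of the cube, there is no other stationary point.
- (*Computational guarantee of coordinate maximization*, Thm. 3.4) Each sweep contracts the $L_\infty$ error by a factor that vanishes with $\delta$. If a minimum branch length is imposed, the initial mutation probabilities need only be below a constant.

The approach has three steps.

**Step 1.** Bound each row of the one-sample Hessian, simultaneously over a box of parameters, in terms of one statistic of the hidden mutations.

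**Step 2.** Prove exponential tails for this statistic. A union bound over edges then replaces the net.

**Step 3.** Show, by induction from the leaves, that every global maximizer lies in such a box.

### 1.2 Related Works

The closest work is [1], whose landscape theorem requires
$$m\ge (C/\delta)^{\operatorname{diam}(T)+8}\log(1/\varepsilon).\tag{1}$$
This is polynomial in $n$ for balanced trees and exponential for caterpillars. The estimation guarantee in [1] also requires $m=\Omega(n^2/\varepsilon)$, and it concerns the maximizer within the box. The convergence guarantee there starts within $L_2$ distance $O(\delta)$ of the truth.

Those results rest on the population analysis in [2]. Section 2.4 of [2] suggests that the dependence on $n$ should be logarithmic, and leaves this open. Theorem 3.1 confirms it. Decay of the off-diagonal Hessian entries is proved in expectation in [2]. Insensitivity of ancestral reconstruction to the parameters is due to Clancy, Lyu, Roch and Sly [3], who also analyze one sweep in the population limit. Our Lemmas 4.3 and 4.4 are samplewise versions of these two ideas, and we prove them from scratch.

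Logarithmic sample sizes are known for recovering the tree *topology*, by algorithms that reconstruct ancestral states from the leaves upward [4, 5, 6]. Our Step 3 proceeds in the same order. Roch and Sly [7] obtain a logarithmic bound for maximum likelihood with branch lengths on a grid. These works do not address the curvature of the likelihood.

On arbitrary data the MLE need not be unique [8]; see [9] for its approximability on a fixed tree. For Gaussian latent trees, the population likelihood has a unique nontrivial stationary point [10].

We use several classical tools: Peierls' contour argument [11], Felsenstein's recursion [12], Louis' formula for the observed information [13], and concavity in a single branch length [14]. The maximizing set in the proof of Lemma 4.4 is in the spirit of Virág's islands [15].

## 2. The Branch-length Estimation Problem

### 2.1 Problem Statement

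Let $T=(V,E)$ be a tree with all degrees equal to 1 or 3. Its leaf set $L$ has size $n\ge3$. For $\theta\in[0,1]^E$, put
$$p_e=\frac{1-\theta_e}{2},\qquad w_e=\frac{p_e}{1-p_e}.$$
Under $\mathbb P_\theta$, one vertex receives a uniform spin in $\{\pm1\}$, and the spin changes across each edge $e$ independently with probability $p_e$.

For $\tau\in\{\pm1\}^V$ and $e=\{x,y\}$, let $\xi_e=\mathbf 1\{\tau_x\ne\tau_y\}$. The likelihood of the leaf spins of a configuration $\sigma$ is
$$\mathcal L(\theta;\sigma)=\frac12\sum_{\tau:\,\tau_L=\sigma_L}\ \prod_{e\in E}p_e^{\xi_e}(1-p_e)^{1-\xi_e}.\tag{2}$$
We observe the leaf spins of independent samples $\sigma^{(1)},\dots,\sigma^{(m)}$ from $\mathbb P_{\theta^*}$. The goal is to maximize
$$\ell(\theta)=\frac1m\sum_{j=1}^m\log\mathcal L(\theta;\sigma^{(j)})$$
over $[0,1]^E$. We use this domain, as in [2], because on $[-1,1]^E$ the three parameters at an internal vertex can be negated without changing $\ell$.

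## 3. Statement of Results

### 3.1 Assumptions

Write $B(a,b)=\{\theta: a\le p_e\le b\text{ for all }e\}$. Fix constants $0<c_2<c_1<C_1<C_2$. The restricted parameter spaces of [1] are
$$\Theta_0(\delta)=B(c_1\delta,C_1\delta),\qquad \widehat\Theta_0(\delta)=B(c_2\delta,C_2\delta).$$
Also fix an arbitrary $\eta\in(0,1)$ and an arbitrary integer $A\ge2$.

**A1** (Parameter regime). We have $\theta^*\in\Theta_0(\delta)$ and $\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small constant.

**A2** (Sample size). For the given $\varepsilon\in(0,1)$,
$$\sum_{e\in E}\exp\big(-(1-\eta)mp_e^*\big)\le\varepsilon/6.$$

Put $\Lambda=\log(6|E|/\varepsilon)$. Then A2 holds whenever
$$m\ge\frac{\Lambda}{(1-\eta)\min_ep^*_e},\tag{3}$$
and the right-hand side is $O(\delta^{-1}\log(n/\varepsilon))$. In the other direction, A2 implies $\Lambda\le C_1m\delta$.

### 3.2 Comments on Notation

All constants, including $\delta_0$, depend only on $c_1,C_1,c_2,C_2,\eta,A$. In particular, they do not depend on $T,\theta^*,m,\varepsilon$ or $\delta$. The positive constants $c,C$ may change between occurrences. Two further constants, $K$ and $b_0$, are fixed in (11).

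We write $\langle\cdot\rangle$ for the average over the $m$ samples, and $\partial_e$ for $\partial/\partial p_e$. The Hessian of $\ell$ in the variable $\theta$ is $\widehat{\mathbf H}$, so $\widehat{\mathbf H}_{ef}=\frac14\partial_e\partial_f\ell$. The distance from a vertex to an edge is its distance to the nearer endpoint. Finally, let
$$\gamma=\min\Big\{\frac1{\log(1/\delta)},\ \delta+\frac{\Lambda}{m\delta}\Big\}.$$

### 3.3 Empirical Maximum Likelihood Landscape

**Theorem 3.1** (Finite-sample landscape). *Assume A1 and A2. There is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which, for all $\theta\in\widehat\Theta_0(\delta)$ and all $e\in E$,*
$$-\frac C\delta\le\widehat{\mathbf H}_{ee}(\theta)\le-\frac c\delta,\qquad \sum_{f\ne e}|\widehat{\mathbf H}_{ef}(\theta)|\le\frac{C\gamma}\delta,\tag{4}$$
*and*
$$-\frac C\delta\le\lambda_{\min}(\widehat{\mathbf H}(\theta))\le\lambda_{\max}(\widehat{\mathbf H}(\theta))\le-\frac c\delta.\tag{5}$$

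The bound (5) is the conclusion of the landscape theorem in [1], now with (3) in place of (1). The next result shows that A2 is essentially necessary, for each tree and each true parameter.

**Theorem 3.2** (Matching lower bound). *Assume A1, let $m\ge1$, and put $\nu=\sum_e(1-p_e^*)^m$. With probability at least $(1-\eta)\nu/(1+\nu)$, there is an edge $e$ such that*
$$\widehat{\mathbf H}_{ee}(\theta)\ge-C\quad\text{and}\quad\partial_e\ell(\theta)<0\qquad\text{for all }\theta\in\widehat\Theta_0(\delta).$$
*In that case (5) fails throughout $\widehat\Theta_0(\delta)$, and this box contains no stationary point.*

To compare the two theorems, define $m_*$ by $\sum_e\exp(-m_*p_e^*)=1$. Then
$$\frac{\log|E|}{C_1\delta}\le m_*\le\frac{\log|E|}{c_1\delta},$$
so $\exp(\eta m_*p_e^*)\ge n^{\eta c_1/C_1}$ for every $e$. This has two consequences.

- If $m\ge\frac{1+\eta}{1-\eta}m_*$, then (5) holds on the box with probability at least $1-6n^{-\eta c_1/C_1}$.
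- If $m\le(1-\eta)^2m_*$, then $1-p\ge\exp(-p/(1-p))$ gives $\nu\ge n^{\eta c_1/C_1}$. So (5) fails with probability at least $1-\eta-n^{-\eta c_1/C_1}$.

For small $\delta$ we may take $\eta$ small, and in this sense the threshold is $m_*$. When $p_e^*\equiv p$, it equals $\log(2n-3)/p$.

### 3.4 Statistical and Computational Guarantees

Phylogenetic software commonly imposes a minimum branch length. For $a\ge0$, call $\theta\in B(a,1/2)$ a *first-order point with floor $a$* if $\ell(\theta)>-\infty$ and, for every $e$,
$$\partial_e\ell(\theta)\le0\ \text{ if }p_e<\tfrac12,\qquad \partial_e\ell(\theta)\ge0\ \text{ if }p_e>a.\tag{6}$$
Stationary points in $B(a,1/2)$ and local maximizers over $B(a,1/2)$ satisfy (6).

**Theorem 3.3** (Statistical estimation guarantee). *Assume A1 and A2. On $\mathcal E$ the following hold.*

*(i) The function $\ell$ has a unique maximizer $\hat\theta$ over $[0,1]^E$.*

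*(ii) $\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\delta\Lambda/m}$.*

*(iii) For every $a\in[\delta^A,\delta/K]$, the only first-order point with floor $a$ and all $\theta_e>0$ is $\hat\theta$.*

For fixed $\varepsilon\le1/4$ and $m\ge C\delta^{-1}\log n$, the rate in (ii) is minimax optimal, even among estimators that see the internal spins (Remark D.4).

A *sweep* of coordinate maximization over an interval $I$ visits every edge once, in any order. At edge $e$, it replaces $p_e$ by a maximizer of $\ell$ over $p_e\in I$, keeping the other coordinates fixed. The algorithm of [1] is the case $I=[0,1]$. Let $\theta^{(k)}$ be the parameter after $k$ sweeps.

**Theorem 3.4** (Statistical and computational estimation guarantee). *Assume A1 and A2. Suppose that either*

*(a) $I=[0,1]$ and $\theta^{(0)}\in B(\delta^A,\delta^{2/3})$; or*

*(b) $I=[a,1/2]$ for some $a\in[\delta^A,\delta/K]$, and $\theta^{(0)}\in B(a,b_0)$.*

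*Then on $\mathcal E$, for all $k\ge2$,*
$$\|\theta^{(k)}-\hat\theta\|_\infty\le2K\delta\,(C\gamma)^{k-2},$$
*where $C\gamma\le1/2$. Consequently,*
$$\|\theta^{(k)}-\theta^*\|_\infty\le\underbrace{C\sqrt{\delta\Lambda/m}}_{\text{statistical error}}+\underbrace{2K\delta\,(C\gamma)^{k-2}}_{\text{computational error}}.$$

Case (a) covers every starting point in $\widehat\Theta_0(\delta)$. Case (b) allows the starting point $p_e\equiv b_0$, which depends on neither $\theta^*$ nor $\delta$.

## 4. Sketch of Proofs

This section states the main lemmas and explains their use. Complete proofs are in the appendices.

### 4.1 Characterizing the Likelihood Landscape Using Mutation Clusters

Fix one full sample $\sigma$. Its set of *mutations* is $F=\{\{x,y\}\in E:\sigma_x\ne\sigma_y\}$. The indicators $\chi_e=\mathbf 1\{e\in F\}$ are independent, with means $p_e^*$.

Let $\pi_\theta$ be the law of $\tau\sim\mathbb P_\theta$ given $\tau_L=\sigma_L$, and put $\mu_e=\mu_e(\theta)=\pi_\theta(\xi_e=1)$. Since (2) is affine in each $p_e$, the function $\ell$ is concave in each coordinate. Differentiating (2) gives, for $e\ne f$ with $p_e,p_f>0$,
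$$\partial_e\ell=\frac{\langle\mu_e\rangle-p_e}{p_e(1-p_e)},\qquad
\partial_e^2\ell=-\frac{\langle(\mu_e-p_e)^2\rangle}{p_e^2(1-p_e)^2},\qquad
\partial_e\partial_f\ell=\frac{\langle\operatorname{Cov}_{\pi_\theta}(\xi_e,\xi_f)\rangle}{p_e(1-p_e)p_f(1-p_f)}.\tag{7}$$

Deleting an edge $\{x,y\}$ leaves two *descendant subtrees* $T_x$ and $T_y$, rooted at $x$ and $y$. Let $\mathcal L_x(s)$ be the $\mathbb P_\theta$-probability of the observed leaf spins in $T_x$, given spin $s$ at $x$. Define
$$r_x=\frac{\mathcal L_x(-\sigma_x)}{\mathcal L_x(\sigma_x)},\qquad Z_x=\frac{\mathcal L_x(+)-\mathcal L_x(-)}{\mathcal L_x(+)+\mathcal L_x(-)}.$$
Here $Z_x$ is the magnetization used in [1], and $\sigma_xZ_x=(1-r_x)/(1+r_x)$. At a leaf, $r_x=0$.

**Definition 4.1** (Mutation clusters). The subtree $T_x$ is *$k$-sparse* if $|F\cap S|\le|S|/k$ for every connected edge set $S\subseteq E(T_x)$ touching $x$. For an edge $e$, let
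$$N_e=\max\big\{|F\cap S|:\ S\subseteq E\text{ connected},\ e\in S,\ |S|\le60|F\cap S|+1\big\}.$$
The set $S=\{e\}$ always qualifies. Put
$$Y_e=\begin{cases}\delta^3&\text{if }N_e=0,\\ \delta&\text{if }N_e=1,\\ N_e&\text{if }N_e\ge2.\end{cases}$$

These notions do not involve $\theta$. Taking $S$ to be a path shows that every mutation in a $k$-sparse $T_x$ is at distance at least $k-1$ from $x$.

**Lemma 4.2** (Tails). *Assume A1.*

*(i) If $k\ge1$ is an integer with $8^kC_1\delta\le1/2$, then $T_x$ fails to be $k$-sparse with probability at most $2\cdot8^kC_1\delta$.*

*(ii) For $1\le t\le\frac14\log(1/\delta)$, we have $\mathbb E\exp(tY_e)\le1+C\exp(2t)\delta^2$. In particular, $\mathbb EY_e\le C\delta^2$.*

**Lemma 4.3** (Reconstruction on sparse subtrees). *Let $M\ge1$, $k\ge4(M+1)$ and $0<b\le1/64$. Suppose that $T_x$ is $k$-sparse, that $w_f\le b$ for all $f\in E(T_x)$, and that $w_f\ge b^M$ for all $f\in F\cap E(T_x)$. Then $r_x\le9b^2$.*

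Write $B_K=B(\delta/K,K\delta)$. Our choice of $K$ will ensure that $\widehat\Theta_0(\delta)\subseteq B_K$.

**Lemma 4.4** (Uniform bound on a row). *Assume A1. For every configuration $\sigma$, every $\theta\in B_K$ and every edge $e$,*
$$|\mu_e-\chi_e|+\sum_{f\ne e}|\operatorname{Cov}_{\pi_\theta}(\xi_e,\xi_f)|\le CY_e.\tag{8}$$

### 4.2 Sketch of the Proofs of Thms. 3.1 and 3.2

By (7) and (8), the diagonal entry in row $e$ has size about $\langle\chi_e\rangle/\delta^2$. The rest of the row has total size $O(\langle Y_e\rangle/\delta^2)$.

Lemma 4.2(ii) permits an exponent $t$ that grows as $\delta\to0$. As a result, $\langle Y_e\rangle$ is much less likely to reach order $\delta$ than $\langle\chi_e\rangle$ is to vanish. The main obstruction is therefore an edge with too few mutations, which is a coupon-collector event.

### 4.3 Sketch of the Proof of Thm. 3.3

Root the tree at a leaf and work upward. If the spins at the two children of a vertex are reconstructed well, then (6) forces both child edges to be short, whatever the parameters are in the rest of the tree. With a floor, Lemma 4.3 lets the induction continue.

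For a global maximizer, we must also rule out edges that are too short. Adding $\delta$ to such an edge, and to the edge three levels above it, loses $O(\delta)$ in log-likelihood and gains order $\delta\log(1/\delta)$. Once the maximizer is known to lie in $B_K$, the error bound follows from diagonal dominance.

### 4.4 Sketch of the Proof of Thm. 3.4

Lemma 4.3 tolerates very uneven parameters. This lets us locate each one-dimensional maximizer, and at most two sweeps bring the iterate into $B_K$. There, (4) makes each sweep an $L_\infty$ contraction toward $\hat\theta$.

## Conclusion

At low mutation rates, the CFN likelihood becomes well conditioned at essentially the sample size at which every edge has mutated. The shape of the tree plays no role. The same samples make the global MLE unique, accurate and computable by coordinate maximization.

We have not optimized $\delta_0$ or $b_0$, and the argument does not reach the Kesten–Stigum threshold. For stationary points with some $p_e<\delta^A$ or some $\theta_e=0$, we show only that they are not global maximizers.

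---

# Supplementary Material

## A. Counting and Concentration

The number of connected sets of $s$ edges in $T_x$ that touch $x$ is at most the $(s+1)$st Catalan number, hence at most $4^s$. It follows that at most $(s+1)4^s\le8^s$ connected sets of $s+1$ edges contain a given edge of $T$.

**Proof of Lemma 4.2.** A fixed set of $s$ edges contains exactly $j$ mutations with probability at most $2^s(C_1\delta)^j$. If $T_x$ is not $k$-sparse, some connected set touching $x$ has $j\ge1$ mutations and $s<kj$ edges. This has probability at most
$$\sum_{j\ge1}\sum_{s<kj}8^s(C_1\delta)^j\le\sum_{j\ge1}(8^kC_1\delta)^j\le2\cdot8^kC_1\delta,$$
which proves (i).

In the same way, for $j\ge1$,
$$\mathbb P(N_e=j)\le\sum_{s\le60j}8^s2^{s+1}(C_1\delta)^j\le(C\delta)^j.$$
In the range of (ii) we have $t\delta\le1$ and $C\exp(t)\delta\le1/2$. Therefore
$$\mathbb E\exp(tY_e)-1\le2t\delta^3+2t\delta\cdot C\delta+\sum_{j\ge2}\big(C\exp(t)\delta\big)^j\le C\exp(2t)\delta^2.$$
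Taking $t=1$ bounds the mean. ∎

We now fix the remaining parameters:
$$b_*=8^{-16A},\qquad M_*=\frac{\log(1/\delta)}{16\log8},\qquad k_1=8A+4,\qquad k_2=\lceil4M_*+4\rceil,\tag{9}$$
$$\alpha=\frac{c_1\eta}{3\log(3/\eta)},\qquad \beta_i=15\cdot8^{k_i}C_1\delta\quad(i=1,2),\tag{10}$$
$$K=\max\{1,\ C_2,\ 1/c_2,\ 2/\alpha,\ 8\beta_1/\delta\},\qquad b_0=b_*/2.\tag{11}$$
Neither $K$ nor $b_0$ depends on $\delta$. We have $b_*^{M_*}=\delta^A$ and $8^{k_2}\le8^5\delta^{-1/4}$. Hence $\beta_2\le C\delta^{3/4}$, and Lemma 4.2(i) applies to both $k_1$ and $k_2$.

In a given sample, we call the edge $e=\{x,y\}$

- *$k$-calm* if $e\notin F$ and both $T_x$ and $T_y$ are $k$-sparse;
- *isolated* if $e\in F$ and, for every vertex $z$ within distance 3 of $e$, the descendant subtree at $z$ pointing away from $e$ is $k_1$-sparse.

Let $\mathcal E$ be the event that every edge $e$ satisfies the following four conditions.

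- **(E1)** $e$ is isolated in at least a fraction $\alpha\delta$ of the samples.
- **(E2)** For $i=1,2$, $e$ fails to be $k_i$-calm in at most a fraction $\beta_i$ of the samples.
- **(E3)** $\langle Y_e\rangle\le C\gamma\delta$.
- **(E4)** $|\langle\mu_e(\theta^*)\rangle-p^*_e|\le3\sqrt{C_1\delta\Lambda/m}$.

**Lemma A.1.** *Assume A1 and A2. For a suitable constant in (E3), $\mathbb P(\mathcal E)\ge1-\varepsilon$.*

*Proof.* Fix $e$, and recall that $\Lambda\le C_1m\delta$.

(E1) Isolation involves at most 30 subtrees, none of which contains $e$. By Lemma 4.2(i), it has probability at least $(1-\eta/3)p_e^*$. The exponential Markov inequality with $t=\log(3/\eta)$ bounds the failure probability by
$$\exp\big(t\alpha\delta m-(1-\eta/3)^2mp_e^*\big)\le\exp\big(-(1-\eta)mp_e^*\big),$$
where we used $t\alpha\delta\le\eta p_e^*/3$.

(E2) The edge fails to be $k_i$-calm with probability at most $C_1\delta+4\cdot8^{k_i}C_1\delta\le\beta_i/3$. The exponential Markov inequality with exponent 1 bounds the failure probability, for each $i$, by $\exp(-m\beta_i/3)\le\exp(-\Lambda)$.

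(E3) Fix $t$ in the range of Lemma 4.2(ii). With probability at least $1-\exp(-\Lambda)$,
$$\langle Y_e\rangle\le\frac{C\exp(2t)\delta^2+\Lambda/m}{t}.$$
For $t=1$ this is at most $C\delta(\delta+\Lambda/(m\delta))$. For $t=\frac14\log(1/\delta)$ it is at most $C\delta/\log(1/\delta)$. Choose the value of $t$ that corresponds to the minimum defining $\gamma$.

(E4) The variable $\mu_e(\theta^*)$ lies in $[0,1]$ and has mean $p_e^*$, so its variance is at most $C_1\delta$. By Bernstein's inequality, with probability at least $1-2\exp(-\Lambda)$ the deviation is at most
$$\sqrt{2C_1\delta\Lambda/m}+\Lambda/m\le3\sqrt{C_1\delta\Lambda/m}.$$

Summing over $e$ and using A2 gives $\mathbb P(\mathcal E^c)\le\varepsilon/6+5|E|\exp(-\Lambda)=\varepsilon$. ∎

## B. Almost Sure Statements for the Hessian

Put $\omega_f=w_f$ for $f\notin F$, and $\omega_f=1/w_f$ for $f\in F$. If $x$ is internal, summing over the spins of its two children $z$ gives
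$$r_x=\prod_z\frac{\omega_{xz}+r_z}{1+\omega_{xz}r_z}\le\prod_z(\omega_{xz}+r_z).$$
Expanding recursively down to the leaves yields
$$r_x\le\sum_U\prod_{f\in\partial U}\omega_f.\tag{12}$$
Here $U$ ranges over the connected subsets of $V(T_x)\setminus L$ containing $x$. The set $\partial U$ consists of the edges of $T_x$ with exactly one endpoint in $U$.

The bound remains valid if some unmutated edges have $w_f=0$, because the true configuration still has positive weight.

**Proof of Lemma 4.3.** We may assume that $x$ is internal. There are at most $4^{u-1}$ sets $U$ of size $u$ in (12). Each has $|\partial U|=u+1$, and the edges of $T_x$ touching it form a connected set of size $2u$.

By sparsity, $j=|F\cap\partial U|\le2u/k$. The weight of $U$ is therefore at most
$$b^{u+1-j}\,b^{-Mj}\le b^{u/2+1}.$$
If $u=1$, then $j=0$ and the weight is at most $b^2$. Since $4\sqrt b\le1/2$,
$$r_x\le b^2+\sum_{u\ge2}4^{u-1}b^{u/2+1}\le9b^2.\qquad∎$$

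**Proof of Lemma 4.4.** Orient the tree away from $e$, and let
$$\kappa=\max_{y\in e}\pi_\theta(\tau_y\ne\sigma_y).$$
Then $|\mu_e-\chi_e|\le2\kappa$. Since $\kappa\le1$, it suffices to prove
$$\kappa\le C\delta^{3-2N_e}\quad\text{if }N_e\le1,\tag{13}$$
$$\sum_{f\ne e}|\operatorname{Cov}_{\pi_\theta}(\xi_e,\xi_f)|\le4(60N_e+2)\,\kappa.\tag{14}$$

*Step 1: proof of (13).* Let $y\in e$ be internal; a leaf contributes zero to $\kappa$. The posterior odds of $\tau_y\ne\sigma_y$ are given by the product above, taken over all three neighbors of $y$. They therefore satisfy (12), with $U\ni y$ ranging over connected sets of internal vertices of $T$, and with $\partial U$ taken in $T$.

Let $|U|=u$, so that $|\partial U|=u+2$. The edges touching $U$ form a connected set $S\ni e$ of size $2u+1$, which determines $U$. Hence there are at most $64^u$ choices of $U$. With $j=|F\cap S|$, the weight of $U$ is at most $(2K)^{u+2}\delta^{u+2-2j}$.

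By the definition of $N_e$, either $j\le N_e$ or $1\le j<u/30$. In both cases,
$$u+2-2j\ge3-2N_e+\frac{u-1}2.$$
Summing over $u\ge1$ proves (13) for small $\delta$.

*Step 2: reduction to a sum over paths.* Under $\pi_\theta$, the spins form a Markov chain along the tree. Let $z$ have parent $z'$, and write $w=w_{z'z}$. Define
$$\lambda_z=\pi_\theta(\tau_z=\sigma_z\mid\tau_{z'}=\sigma_z)-\pi_\theta(\tau_z=\sigma_z\mid\tau_{z'}=-\sigma_z)=\frac1{1+wr_z}-\frac w{w+r_z}.$$
Then $0\le\lambda_z\le\min\{1,r_z/w\}$. If $T_z$ is 12-sparse, Lemma 4.3 with $b=2K\delta$ and $M=2$ gives
$$\lambda_z\le36K^3\delta\le1/16.\tag{15}$$

For $y\in e$ and a vertex $v$ of $T_y$, let $\Pi_v$ be the product of the $\lambda_z$ along the path from $y$ to $v$, excluding $y$. Let $f$ be an edge from $v$ to one of its children, and put $h(s)=\pi_\theta(\xi_f=1\mid\tau_y=s)$. Multiplying the two-state transition matrices along the path gives $|h(+)-h(-)|\le\Pi_v$.

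Given $\tau_y$, the variables $\xi_e$ and $\xi_f$ are independent. Hence
$$|\operatorname{Cov}_{\pi_\theta}(\xi_e,\xi_f)|=|h(+)-h(-)|\cdot\big|\operatorname{Cov}_{\pi_\theta}(\xi_e,\mathbf 1\{\tau_y\ne\sigma_y\})\big|\le\kappa\Pi_v.$$
Each vertex has at most two child edges, so (14) will follow from
$$\sum_{v\in V}\Pi_v\le2(60N_e+2).\tag{16}$$

*Step 3: proof of (16).* Choose a connected edge set $S_0\ni e$ that maximizes $|F\cap S|-|S|/60$. Comparing with $\{e\}$ shows that $|S_0|\le60|F\cap S_0|+1$. So $S_0$ qualifies in the definition of $N_e$, and it touches at most $60N_e+2$ vertices. Maximality also gives
$$|F\cap S'|\le|S'|/60\quad\text{whenever $S'\cap S_0=\emptyset$ and $S_0\cup S'$ is connected.}\tag{17}$$

Let $v$ be at distance $d\ge1$ from the vertex set of $S_0$, and let $z_0,z_1,\dots,z_d=v$ be the path from that set to $v$. We claim that at most $d/2$ of the subtrees $T_{z_1},\dots,T_{z_d}$ fail to be 12-sparse.

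Take the first index $i\ge1$ at which sparsity fails. Choose a connected set $S_1\subseteq E(T_{z_i})$ touching $z_i$, with $|F\cap S_1|>|S_1|/12$. It touches a segment $z_i,\dots,z_{i'}$ of the path, which has at most $|S_1|+1\le2|S_1|$ vertices. Repeat from the first failing index after $i'$, and continue in this way.

The sets $S_1,S_2,\dots$ are disjoint, because each one misses the subtree in which the next is chosen. If their total size is $s$, there are at most $2s$ failing indices. Applying (17) to their union together with the path gives
$$\frac s{12}\le\frac{s+d}{60}.$$
Thus $s\le d/4$, which proves the claim.

By (15), $\Pi_v\le16^{-d/2}=4^{-d}$. For each $d\ge0$, at most $(60N_e+2)2^d$ vertices are at distance $d$ from the vertex set of $S_0$. Summing over $d$ proves (16). ∎

## C. Proof of Results for the Empirical Landscape

Since $\chi_e\in\{0,1\}$, $\mu_e\in[0,1]$ and $p_e\le1/2$,
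$$|(\mu_e-p_e)^2-\chi_e|\le|\mu_e^2-\chi_e^2|+2p_e\mu_e+p_e^2\le3|\mu_e-\chi_e|+2p_e\chi_e+p_e^2.$$
Lemma 4.4 therefore gives, for all $\theta\in B_K$,
$$\big|\langle(\mu_e-p_e)^2\rangle-\langle\chi_e\rangle\big|\le C\big(\langle Y_e\rangle+\delta\langle\chi_e\rangle+\delta^2\big).\tag{18}$$

**Proof of Theorem 3.1.** By Lemma A.1, it suffices to work on $\mathcal E$. We prove (4) and (5) on the larger box $B_K$.

Conditions (E1) and (E2) give $\alpha\delta\le\langle\chi_e\rangle\le\beta_1\le K\delta$. By (E3) and $\delta\le\gamma$, the right-hand side of (18) is at most $C\gamma\delta$. This is at most $\alpha\delta/2$ for small $\delta$, because $\gamma\le1/\log(1/\delta)$. The diagonal bound in (4) now follows from (7).

The off-diagonal bound follows from (7), (8) and (E3). For small $\delta$, each off-diagonal row sum is at most half the absolute value of the diagonal entry. Gershgorin's theorem then gives (5). ∎

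**Proof of Theorem 3.2.** Let $J_e$ be the indicator of $\{\langle\chi_e\rangle=0\}$. The $J_e$ are independent, and their means sum to $\nu$.

Given $J_e=1$, each sample has its original law conditioned on $e\notin F$. So
$$\mathbb E[\langle Y_e\rangle\mid J_e=1]\le2\,\mathbb EY_e\le C\delta^2.$$
By Markov's inequality, there is a constant $C'$ such that $\mathbb P(\langle Y_e\rangle\le C'\delta^2\mid J_e=1)\ge1-\eta/2$.

Let $X$ count the edges with $J_e=1$ and $\langle Y_e\rangle\le C'\delta^2$. Then
$$\mathbb EX\ge(1-\eta/2)\nu,\qquad \mathbb EX^2\le\mathbb E\Big(\sum_eJ_e\Big)^2\le\nu+\nu^2.$$
By Cauchy–Schwarz, $\mathbb P(X>0)\ge(1-\eta)\nu/(1+\nu)$.

For an edge counted by $X$, the bounds (8) and (18) give $\langle\mu_e\rangle\le C\delta^2<p_e$ and $\langle(\mu_e-p_e)^2\rangle\le C\delta^2$ throughout $B_K$. Both assertions follow from (7). ∎

## D. Proof of Results for Statistical and Computational Guarantees

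In Sections D.1–D.3 we work on $\mathcal E$, and all arguments are deterministic.

### D.1 Local optimality conditions

Let $W=B(\delta^A,\delta^{2/3})$, which contains $B_K$. Call $\theta$ *admissible on $T_x$* if

- $p_f\le\delta^{2/3}$ for every edge $f$ of $T_x$, and
- $p_f\ge\delta^A$ for every edge $f$ of $T_x$ at distance at least 10 from $x$.

The mutations of a $k_1$-sparse subtree are at distance at least $k_1-1\ge10$ from its root. So Lemma 4.3, with $b=2\delta^{2/3}$ and $M=2A$, gives
$$r_x\le\rho:=36\delta^{4/3}\qquad\text{if $T_x$ is $k_1$-sparse and $\theta$ is admissible on $T_x$.}\tag{19}$$

For $e=\{x,y\}$, summing over $(\tau_x,\tau_y)$ shows that the posterior odds of $\xi_e\ne\chi_e$ equal $\omega_e(r_x+r_y)/(1+r_xr_y)$. Hence, for $0<p_e\le1/2$,
$$\mu_e\le2p_e(r_x+r_y)\ \text{ if }e\notin F,\qquad \mu_e\ge\frac{p_e}{p_e+r_x+r_y}\ \text{ if }e\in F.\tag{20}$$

**Lemma D.1** (One edge). *Let $e=\{x,y\}$. Suppose that $\ell(\theta)>-\infty$ and that $\theta$ is admissible on $T_x$ and $T_y$. Let $I$ be an interval with $[\delta/K,K\delta]\subseteq I\subseteq[0,1]$. With the other coordinates fixed, every maximizer of $\ell$ over $p_e\in I$ lies in $(\delta/K,K\delta)$ and satisfies $\partial_e\ell=0$.*

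*Proof.* At $p_e=\delta/K\le\alpha\delta/2$, the bounds (E1), (19) and (20) give
$$\langle\mu_e\rangle\ge\frac{\alpha\delta\,p_e}{p_e+2\rho}>p_e.$$
At $p_e=K\delta\ge8\beta_1$, the bounds (E2), (19) and (20) give
$$\langle\mu_e\rangle\le\beta_1+4\rho p_e<p_e.$$
By (7), $\partial_e\ell$ is positive at the first point and negative at the second. Concavity in $p_e$ completes the proof. ∎

**Lemma D.2.** *The function $\ell$ has exactly one stationary point $\hat\theta$ in $B_K$. If $0\le a\le\delta/K$, every first-order point with floor $a$ that lies in $W$ equals $\hat\theta$.*

*Proof.* A maximizer over $B_K$ is stationary by Lemma D.1. It is the only stationary point in $B_K$, because (5) holds there.

At a first-order point, each coordinate maximizes $\ell$ over $[a,1/2]$, by concavity. If the point lies in $W$, then Lemma D.1 shows that it is stationary and lies in $B_K$. ∎

The next lemma assumes no bounds on the parameters in the third subtree. This is what allows an induction from the leaves.

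**Lemma D.3** (Three edges). *Let $\theta$ be a first-order point with floor $a\in[0,\delta/K]$. Suppose that either all $\theta_e>0$, or $a=0$ and $\theta$ maximizes $\ell$ over $[0,1]^E$. Let $v$ have neighbors $x_1,x_2,x_3$, with subtrees $T_{x_i}$ pointing away from $v$, and label the edge $\{v,x_i\}$ by $i$. If $\theta$ is admissible on $T_{x_1}$ and $T_{x_2}$, then $p_1,p_2\le K\delta$.*

*Proof.* Call a sample *good* if edges 1 and 2 are both $k_1$-calm. By (E2), at most a fraction $2\beta_1$ of the samples are not good. In a good sample, $\sigma_{x_1}=\sigma_{x_2}$ and $r_{x_1},r_{x_2}\le\rho$. By symmetry, assume $p_1\le p_2$.

*Case 1: $p_1\le1/16$.* For $\xi\in\{0,1\}^3$, define
$$P(\xi)=\prod_{i=1}^3p_i^{\xi_i}(1-p_i)^{1-\xi_i},\qquad R(\xi)=\frac12\sum_{s=\pm}\prod_{i=1}^3\mathcal L_{x_i}\big((-1)^{\xi_i}s\big),\qquad G(\xi)=\Big\langle\frac{R(\xi)}{\mathcal L}\Big\rangle.$$
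The posterior probability of $\xi$ is $P(\xi)R(\xi)/\mathcal L$, so $\sum_\xi P(\xi)G(\xi)=1$. Also, $R$ and $G$ are unchanged when all three bits are complemented.

We first show that
$$G(000)=G(111)\le8,\qquad G(001)=G(110)\le8.\tag{21}$$
The first bound follows from $P(000)\ge1/8$. If $p_3=1/2$, the second follows from $P(001)\ge1/8$. If $p_3<1/2$, then (6) gives
$$0\ge(1-p_3)\,\partial_3\ell=\Big\langle\frac{\mathcal L|_{p_3=1}}{\mathcal L}\Big\rangle-1\ge(1-p_1)(1-p_2)G(001)-1,$$
so $G(001)\le4$. This proves (21).

Suppose that the sample is good and $\xi_1\ne\xi_2$. Each term of $R(\xi)$ then assigns the wrong spin to exactly one of $x_1,x_2$. Therefore
$$R(\xi)\le\frac\rho2\,\mathcal L_{x_1}(\sigma_{x_1})\,\mathcal L_{x_2}(\sigma_{x_2})\big(\mathcal L_{x_3}(+)+\mathcal L_{x_3}(-)\big)\le\rho\big(R(000)+R(001)\big).$$

Now split $\langle\mu_2\rangle$ into three parts: the event $\xi_1=\xi_2=1$; the event $(\xi_1,\xi_2)=(0,1)$ in good samples; and the latter event in the other samples. By (21),
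$$\langle\mu_2\rangle\le8p_1p_2+16\rho p_2+2\beta_1\le\tfrac34p_2+2\beta_1.$$
If $p_2>a$, then (6) and (7) give $\langle\mu_2\rangle\ge p_2$. Hence $p_2\le\max\{a,8\beta_1\}\le K\delta$.

*Case 2: $p_1>1/16$.* We show that this cannot occur. Here $\theta_2\le\theta_1<7/8$. Write $Z_i=Z_{x_i}$. Up to a factor that does not involve $\theta_1,\theta_2,\theta_3$, the likelihood of a sample equals
$$D=\frac12\sum_{s=\pm}\prod_{i=1}^3(1+s\theta_iZ_i)=1+\theta_1\theta_2Z_1Z_2+\theta_1\theta_3Z_1Z_3+\theta_2\theta_3Z_2Z_3.$$
The first expression gives $D\ge1/64$, and the second gives $D\le4$. Good samples have $Z_1Z_2\ge1/2$, so
$$\langle Z_1Z_2/D\rangle\ge(1-2\beta_1)/8-128\beta_1>0.$$

Suppose that $\theta_2>0$. The curve $(t\theta_1,t\theta_2,\theta_3/t)$ stays in $B(a,1/2)$ for $t\ge1$ close to 1. Along it, the derivative of $\ell$ at $t=1$ is $2\theta_1\theta_2\langle Z_1Z_2/D\rangle>0$. This contradicts (6).

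Suppose instead that $\theta_2=0$. By hypothesis, $\theta$ is then a global maximizer. Moreover, $D$ depends on $(\theta_1,\theta_3)$ only through their product. Replacing this pair by $(7/8,\,8\theta_1\theta_3/7)$ gives another global maximizer, with $p_1=1/16$ and $p_2=1/2$. It is still admissible on $T_{x_1}$ and $T_{x_2}$, which contradicts Case 1. ∎

### D.2 Proof of Theorem 3.3

Let $\hat\theta$ be the point from Lemma D.2. Root $T$ at a leaf $o$, let $v_0$ be its neighbor, and write $T_v$ for the subtree below $v\ne o$.

**Part (iii).** The point $\hat\theta$ has the stated properties. Let $\theta$ be any point that has them. All its edges satisfy $p_f\ge a\ge\delta^A$.

Applying Lemma D.3 from the leaves upward gives $p_f\le K\delta$ on all of $T_{v_0}$. Lemma D.1 gives the same bound for the edge $\{o,v_0\}$. Thus $\theta\in W$, and $\theta=\hat\theta$ by Lemma D.2.

**Part (i).** The product of the sample likelihoods is continuous on $[0,1]^E$ and positive in the interior. So a maximizer $\theta$ exists, and it is a first-order point with floor 0. We prove the following statement by induction from the leaves.

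> $\mathsf H(v)$: Every edge $f$ of $T_v$ has $p_f\le K\delta$. Every edge $f$ of $T_v$ at distance at least 3 from $v$ has $p_f\ge\delta^2$.

This is vacuous at a leaf. Let $v$ be internal, and assume the statement at all its proper descendants. Then $\theta$ is admissible on the subtrees of both children, and Lemma D.3 gives the upper bound in $\mathsf H(v)$.

It remains to treat an edge $e$ at distance exactly 3 from $v$. Let $v=u_0,u_1,\dots,u_4$ be the downward path with $e=\{u_3,u_4\}$. Put $g=\{u_0,u_1\}$, and for $i=1,2,3$ let $z_i$ be the other child of $u_i$.

Suppose that $p_e<\delta^2$. Define $\theta'$ by adding $\delta$ to both $p_e$ and $p_g$, and use primes for quantities evaluated at $\theta'$. Comparing the terms of (2) gives, for every sample,
$$\mathcal L'\ge(1-2\delta)^2\mathcal L.\tag{22}$$

Now take a sample in which $e$ is isolated. By spin symmetry, assume $\sigma_v=+$. There is no other mutation within distance 10 of $e$. So the spins at $u_0,\dots,u_3,z_1,z_2,z_3$ are $+$, and $\sigma_{u_4}=-$.

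The subtrees at $z_1,z_2,z_3,u_4$ are $k_1$-sparse and satisfy $\mathsf H$. Lemma 4.3, with $b=2K\delta$ and $M=2A$, gives $r_{z_i},r_{u_4}\le C\delta^2$. Consequently
$$\phi_i:=\frac{w_{u_iz_i}+r_{z_i}}{1+w_{u_iz_i}r_{z_i}}\le C\delta.$$
Summing out all spins off the path, we obtain
$$\mathcal L=(1-p_e)(1-p_g)\sum_{s=\pm}\Gamma(s)Q(s),$$
where $\Gamma(\pm)\ge0$ do not depend on $p_e$ or $p_g$, and
$$Q(\tau_0)=\sum_{\tau_1,\dots,\tau_4}r_{u_4}^{\mathbf 1\{\tau_4=+\}}\prod_{i=1}^3\phi_i^{\mathbf 1\{\tau_i=-\}}\prod_{i=0}^3w_{u_iu_{i+1}}^{\mathbf 1\{\tau_i\ne\tau_{i+1}\}}.$$

All factors are at most 1, and every $w$ on the path is $O(\delta)$. We sort the terms by the value of $\tau_3$.

- A term with $\tau_3=+$ contains $w_e$ or $r_{u_4}$, each of which is $O(\delta^2)$. If $\tau_0=-$, it contains a further factor $w$.
- A term with $\tau_3=-$ contains $\phi_3$. If $\tau_0=+$, it also contains a factor $w$. If $\tau_0=-$, it also contains either $\phi_1\phi_2$ or two factors $w$.

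Hence $Q(+)\le C\delta^2$ and $Q(-)\le C\delta^3$. At $\theta'$, the single term $(\tau_1,\dots,\tau_4)=(+,+,+,-)$ gives $Q'(+)\ge\delta$ and $Q'(-)\ge\delta^2$. Therefore $\mathcal L'\ge(c/\delta)\mathcal L$ in every sample in which $e$ is isolated.

Combining this with (E1) and (22),
$$\ell(\theta')-\ell(\theta)\ge\alpha\delta\log(c/\delta)+2\log(1-2\delta)>0$$
for small $\delta$. This contradicts maximality and proves $\mathsf H(v)$.

By $\mathsf H(v_0)$ and Lemma D.1, the mutation probability of the edge $\{o,v_0\}$ lies in $(\delta/K,K\delta)$. So every edge has $p_f\le K\delta$. The only edges that could have $p_f<\delta^2$ have both endpoints within distance 3 of $v_0$, and hence lie within distance 6 of one another.

It follows that $\theta$ is admissible on both sides of each such edge, and Lemma D.1 gives $p_f>\delta/K$ for it. Thus $\theta\in W$, and $\theta=\hat\theta$ by Lemma D.2.

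**Part (ii).** For $\theta\in B_K$, integrate the Hessian along the segment from $\hat\theta$ to $\theta$. The averaged Hessian still satisfies (4), and $\nabla\ell(\hat\theta)=0$. Row $e$ therefore gives
$$|\theta_e-\hat\theta_e|\le C\delta\,|\partial_e\ell(\theta)|+C\gamma\,\|\theta-\hat\theta\|_\infty,\tag{23}$$
where $C\gamma\le1/2$ for small $\delta$.

Take $\theta=\theta^*$. By (7) and (E4), $\delta|\partial_e\ell(\theta^*)|\le C\sqrt{\delta\Lambda/m}$. Maximizing over $e$ in (23) proves (ii). ∎

### D.3 Proof of Theorem 3.4

We first show that in case (b) the first sweep ends in $W$. Suppose that the current parameter lies in $B(a,b_0)$, so that $b_*^{M_*}\le w_f\le b_*$ for all $f$.

If $e=\{x,y\}$ is $k_2$-calm in a sample, Lemma 4.3 gives $r_x,r_y\le9b_*^2$. At $p_e=\delta^{2/3}$, the bounds (E2) and (20) then give
$$\langle\mu_e\rangle\le\beta_2+36b_*^2\,p_e<p_e,$$
because $\beta_2\le C\delta^{3/4}$. By (7) and concavity, the update puts $p_e$ in $[a,\delta^{2/3}]$. The iterate therefore stays in $B(a,b_0)$ during the sweep, and $\theta^{(1)}\in W$.

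In either case, suppose that the current parameter lies in $W$. By Lemma D.1, an update puts $p_e$ in $(\delta/K,K\delta)$ and makes $\partial_e\ell$ vanish. The iterate thus stays in $W$, and a full sweep brings it into $B_K$. In particular, $\theta^{(2)}$ and all later intermediate iterates lie in $B_K$.

Now apply (23) immediately after any later update. Its first term vanishes, so the error in the updated coordinate is at most $C\gamma$ times the current $L_\infty$ error. Since $C\gamma\le1/2$, that $L_\infty$ error is attained at another coordinate and has not increased. After a full sweep,
$$\|\theta^{(k+1)}-\hat\theta\|_\infty\le C\gamma\,\|\theta^{(k)}-\hat\theta\|_\infty\qquad(k\ge2).$$
The box $B_K$ has $L_\infty$ diameter at most $2K\delta$, which gives the first bound of the theorem. The second follows from Theorem 3.3(ii). ∎

### D.4 Optimality of the estimation rate

**Remark D.4.** Put $\Delta^2=c_1\delta\log|E|/(20m)$. If $m\ge C\delta^{-1}\log n$, then $\Delta\le(C_1-c_1)\delta$. Starting from $p\equiv c_1\delta$, form $|E|$ parameters in $\Theta_0(\delta)$, each by adding $\Delta$ to one coordinate.

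Even with all spins observed, the Kullback–Leibler divergence of each $m$-sample law from the starting law is at most $2m\Delta^2/(c_1\delta)=\frac1{10}\log|E|$. By Fano's inequality, every test among these parameters has worst-case error probability at least $0.9-\log2/\log3>1/4$.

In the variable $\theta$, the parameters are $2\Delta$ apart in $L_\infty$. So for every estimator, there is one of them under which the $L_\infty$ error is at least $\Delta$ with probability greater than $1/4$.
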